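# Triangulation by Simulated Annealing: Graphs Giving Exponential Total State Space from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Kjærulff (1990) proposed simulated annealing over elimination orderings as a way of triangulating belief graphs with small total state space. We show that this algorithm, started from a random ordering, can need exponential time to reach a subexponential state space, even when the optimum is polynomial.

Our first examples are connected graphs with $n$ vertices, treewidth at most 4, $n^{1/34}$ states per vertex and optimal total state space below $n^{1.2}$. With high probability, annealing with unrestricted interchanges meets only triangulations of state space $2^{n^{\Omega(1)}}$ during $2^{n^{\Omega(1)}}$ iterations. The temperature may be raised and lowered adaptively, provided that it stays at least $2^{-n^{1/34}}$.

We prove a similar bound for the move-and-push scheme with any predetermined sequence of windows. Here the temperatures are predetermined, non-increasing and at least inverse polynomial. The graphs have polynomial state sizes and treewidth at most 3, and they are disconnected.

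**Key words.** graph triangulation, belief networks, total state space, simulated annealing, lower bounds.

# Chapter 1. Introduction

## 1.1 Background

The cost of evidence propagation in a belief network (Lauritzen & Spiegelhalter 1988) is governed by the total state space of the triangulation employed. Kjærulff (1990, 1992) minimised this quantity by simulated annealing. His algorithm has two controls, a temperature and a window limiting how far a vertex may move in the ordering, and he compared many control schemes experimentally. The best of them generally improved on the greedy heuristics. The method has since served as a benchmark (Larrañaga et al. 1997), and a close relative has been applied to real-world networks (Klemm 2020).

The supporting theory concerns eventual convergence (Lundy & Mees 1986, Hajek 1988). One would like a control scheme that does tolerably well in polynomial time, at least on graphs for which propagation is feasible. NP-hardness does not exclude this for graphs of bounded treewidth, since these can be triangulated with bounded cliques in polynomial time (Arnborg, Corneil & Proskurowski 1987). We show that annealing from a random ordering nevertheless fails on such graphs for two broad classes of control schemes.

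Lower bounds for annealing or its fixed-temperature version are known for matchings (Sasaki & Hajek 1988), cliques (Jerrum 1992, Chen, Mossel & Zadik 2023) and spanning trees (Wegener 2005). The closest work is that of Chen, Mikulincer, Reichman & Wein (2023) on independent sets. They treat adaptive temperatures, and on trees they show that the exact optimum is hard to reach although good approximations are easy. Like them and Wegener, we use many copies of a small graph. We know of no earlier lower bound for annealing on elimination orderings. A particular difficulty here is that the copies are not independent: they share one ordering, and the cost is the logarithm of their sum.

Chapter 2 treats unrestricted interchanges under adaptive temperatures that are not exponentially small. Chapter 3 treats the move-and-push scheme with arbitrary predetermined windows, on disconnected graphs, under cooling to inverse polynomial temperatures. We have not tried to optimise the exponents.

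## 1.2 Terminology

A *belief graph* is an undirected graph in which each of the $n$ vertices has a number of states, its *state size*. An *ordering* $x$ places the vertices in positions $1,\dots,n$. Eliminating them in this order gives a triangulated graph. Two vertices are adjacent in it if and only if the original graph has a path between them whose inner vertices, if any, precede both (Rose, Tarjan & Lueker 1976).

The *cliques* of $x$ are the maximal complete sets of this triangulated graph. The *total state space* $S(x)$ is the sum, over the cliques, of the product of the state sizes in the clique. The *weight* is $\log_2S(x)$. A graph has *treewidth* at most $k$ if some ordering has no clique with more than $k+1$ vertices.

The *annealing algorithm* starts at a uniformly random ordering $X_0$ and uses the weight as its cost. In iteration $i$ it draws a candidate $y$ by perturbing $x=X_{i-1}$. At temperature $t_i$ it accepts the candidate, setting $X_i=y$, with probability
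$$\min\{1,(S(x)/S(y))^{\beta_i}\},\qquad \beta_i=1/(t_i\ln 2).$$
Otherwise $X_i=x$. We put $\beta_0=0$. Given a *window* $\omega$, $2\le\omega\le n$, the two perturbation schemes are as follows.

* *Interchange.* Two distinct positions at distance less than $\omega$ are drawn uniformly, and their vertices are swapped.
* *Move-and-push.* A pair of positions $(j,k)$ with $|j-k|<\omega$ is drawn uniformly, $j=k$ being allowed. The vertex at $j$ moves to $k$, and the vertices it passes shift by one.

# Chapter 2. Adaptive Temperatures

## 2.1 Blocks and Traps

A *block* is a complete bipartite graph with three *hubs* and $m\ge3$ *leaves*, all of state size $d\ge2$. We write
$$q=m+3,\qquad \rho=d^{m+1},\qquad \sigma=d^{m+2}.$$
The *type* of an ordered block is HH, HL, LH or LL, according as its first two vertices are hubs or leaves. A block of type HH is a *trap*, and one of type HL or LH is *mixed*.

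**Lemma 1**

(a) *A mixed block has total state space between $\sigma$ and $\sigma+\rho$. A trap has exactly $3\rho$, and a block of type LL at most $3\rho$.*

(b) *The state space does not increase if a leaf is moved earlier in a block which is not a trap, or if a hub is moved later in a block which begins with a leaf.*

(c) *A block which begins with a hub has a clique of at least $m+1$ vertices.*

(d) *Moving one vertex, or swapping two, cannot turn a trap into type LL.*

**Proof:** A hub eliminated first forms a clique with the leaves, which gives (c). If a leaf comes next, the remaining $m+2$ vertices form the only other clique, and the total is $\sigma+\rho$. If a hub comes next, each hub forms a clique with the leaves, and the total is $3\rho$.

If exactly $j$ leaves precede the first hub, $1\le j<m$, the total is $jd^4+d^{m+3-j}$. This is non-increasing in $j$, and $j=m$ gives the same total as $j=m-1$. Hence (a) and (b) hold. In (d), a hub remains among the first two vertices. □

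A trap is thus a bad local minimum which can be left only through a mixed block. The price of that step is about $\sigma$, which is also the price of turning a well-ordered block into a mixed one. So a temperature which opens traps also creates new ones.

To make this precise we use a standard drift argument (cf. Hajek 1982).

**Lemma 2** *Let $\Phi_i-\Phi_{i-1}=\Delta_i^+-\Delta_i^-$, where the gain $\Delta_i^+$ and the loss $\Delta_i^-$ lie in $[0,b]$. Let $\Phi_0\ge A$ and let $\tau$ be a stopping time. Suppose that, given the past, the expected gain is at least three times the expected loss whenever $\Phi_{i-1}\le A$ and $i\le\tau$. Then for $u>0$*
$$\Pr(\Phi_i\le A-u\text{ for some }i\le\min(I,\tau))\le(I+1)e^{1-u/b}.$$

**Proof:** Put $Y_i=e^{(A-\Phi_i)/b}$. By convexity,
$$Y_i/Y_{i-1}-1\le(e^{\Delta_i^-/b}-1)-(1-e^{-\Delta_i^+/b})\le(1-1/e)(e\Delta_i^--\Delta_i^+)/b.$$
So for $i\le\tau$, $Y$ does not increase in expectation when $\Phi_{i-1}\le A$. When $\Phi_{i-1}>A$ we have $Y_i\le e$. Hence $Y_i-ei$ is a supermartingale up to time $\tau$. Optional stopping and Markov's inequality finish the proof. □

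## 2.2 The Graph

Let $m$ be a multiple of 6 and let $12\le d\le m$. The graph $G_1$ has $n=m^{34}$ vertices, all of state size $d$. It contains $N=m^{28}$ disjoint blocks and a vertex $z$ adjacent to all other vertices. The remaining vertices, called *fillers*, are adjacent only to $z$.

The graph is connected. Eliminating fillers, leaves, hubs and $z$, in that order, gives cliques of at most five vertices and total state space at most $nd^5$.

**Theorem 1** *Let $m$ be sufficiently large, and apply annealing to $G_1$ from a random ordering, using the interchange scheme with $\omega=n$. Each temperature $t_i\ge2^{-m}$ may depend on everything that happened before the $i$th candidate is drawn. With probability $1-e^{-\Omega(d)}$, every ordering visited in the first $I=\lfloor2^{d/4}\rfloor$ iterations has a clique of more than $m$ vertices, and hence total state space above $d^m$.*

The choice $d=m$ gives the bound in the abstract. The choice $d=\lceil\log_2^2n\rceil$ gives an optimum of $O(n\log^{10}n)$, while annealing stays above $2^{n^{1/34}}$ for $n^{\Omega(\log n)}$ iterations.

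We first analyse a *simplified process*. Let $S_0$ be the total state space of the induced ordering of $G_1-z$, and let $r$ be the number of vertices after $z$. The simplified process uses
$$\hat S=S_0+d^r$$
in place of $S$. Call a swap *steep* if it increases $\hat S$ by at least $\sigma-6\rho$, and in the current iteration put
$$a=(1+(\sigma-6\rho)/\hat S)^{-\beta_i}.$$
If $a<e^{-d}$, the simplified process rejects all steep swaps, and we redefine $a=0$.

A steep swap is then accepted with probability at most $a$. A swap increasing $\hat S$ by at most $\sigma+6\rho$ is accepted with probability at least $e^{-24}a$. Indeed, for $a\ge e^{-d}$, Bernoulli's inequality bounds this probability below by $a^{(d+6)/(d-6)}\ge a^{1+24/d}$.

Let $Z$ be the number of mixed blocks. A swap affects at most two blocks. By Lemma 1(a), a swap not involving $z$ therefore changes $\hat S$ by $\sigma\Delta Z$, up to an error of at most $6\rho$. For such swaps we obtain three rules:

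* if $\Delta Z\le-1$, the swap is accepted;
* if $\Delta Z\le1$, it is accepted with probability at least $e^{-24}a$;
* if $\Delta Z\ge1$, it is steep.

Divide the positions into three consecutive *zones* of equal length. The *front* consists of the first $N/2$ positions and the *tail* of the last $2m$. Each zone always contains at least $n/4$ fillers outside the tail. To *send* a vertex to a zone is to swap it with one of these fillers.

By *total* gain or loss we mean the sum over all $\binom n2$ swaps, each weighted by its probability of acceptance.

## 2.3 Three Invariants

The lemmas of this section concern the simplified process. Each conclusion holds throughout the first $I$ iterations with probability $1-e^{-\Omega(m)}$. The first will justify the use of $\hat S$.

**Lemma 3** *No block has more than $m/2-1$ vertices in the tail.*

**Proof:** Fix a block and let $k$ be the number of its leaves in the tail. If the block is a trap, let $j$ be the number of its two leading hubs lying in the third zone. Otherwise let $j=0$. Put
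$$\Phi=-k-g(j),\qquad g(0)=0,\quad g(1)=m^{-2},\quad g(2)=m^{-2}+m^{-4},$$
and count gains and losses term by term.

Suppose that $k\ge1$. If $j=0$, send a leaf from the tail to the third zone. A trap remains a trap, and in other blocks Lemma 1(b) applies, so the swap is accepted. If $j>0$, send a leading hub from the third zone to the first. This lowers $j$ and preserves $\hat S$. The total gain is thus at least $nm^{-2j}/4$.

At most $2m^2$ swaps increase $k$, and at most $qn$ swaps change $j$. The total loss is therefore at most
$$2m^2+qn(g(2)-g(j))=O(nm^{-2j-1}).$$

Apply Lemma 2 with $A=-m/20$, $u=2m/5$ and $b=2$. The initial condition fails with probability at most $2^m(2m/n)^{m/20-1}$. When it holds, $k$ stays below $0.45m$ except with probability $(I+1)e^{1-m/5}$. This is $e^{-\Omega(m)}$, since $I\le2^{m/4}$. Now add the three hubs and sum over the blocks. □

To create a trap, a hub must be swapped towards the beginning of the ordering. We need partners whose displacement does not create a second mixed block. Call a front position *fragile* if it holds one of the first two vertices of a block beginning leaf, leaf, hub.

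**Lemma 4** *At least $m^{23}$ front positions are not fragile.*

**Proof:** The *delay* of a fragile position is one plus the number of hubs of its block lying outside the third zone. Other front positions have delay 0. Let $U_j$ count the front positions of delay at most $j$, so that $U_4=N/2$.

A delay above 1 is reduced by sending a hub of the block from an earlier zone to the third. A delay of 1 is reduced by sending the occupant to the second zone. These swaps do not increase $\hat S$ or any delay, and each serves at most two positions. So the total gain of $U_j$ is at least $(U_{j+1}-U_j)n/8$.

A delay changes only if the occupant, or another vertex of its block, is moved. One swap changes $U_j$ by at most 4. So the total loss is at most $4qnU_j$.

Put $A_j=(N/2)(200q)^{j-4}$. The gain is at least three times the loss when $U_j\le A_j$ and $U_{j+1}>A_{j+1}/2$. Initially at least half the front holds fillers, except with probability at most $2^{N/2}((Nq+1)/n)^{N/4}$.

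Apply Lemma 2 for $j=3,2,1,0$ with $A=A_j$, $u=A_j/2$ and $b=4$, stopping when $U_{j+1}\le A_{j+1}/2$. It follows that $U_0>A_0/2\ge m^{23}$ throughout. □

The main invariant must allow for one further effect. Even at a very low temperature, a swap can open a trap by improving something else at the same time, namely a mixed block or the position of $z$. The potential below charges both in advance.

**Lemma 5** *At least $m^2/2$ blocks begin with a hub.*

**Proof:** A block is *ready* if it has type HL and no leaf in the front. A mixed block is *slow* if its second vertex is in the first zone and its third vertex is in the third zone. Let $T$, $R$ and $W$ count the traps, the ready blocks and the slow blocks. Put $\ell=\log_2\max(1,r-m)$ and
$$\Phi=T+m^{-13}R-m^{-27}Z-m^{-29}W-\sqrt m\,\ell.$$
We count gains and losses term by term. In one iteration each is at most $b=m^{2/3}$.

Assume that $\Phi\le m^2$ and that the conclusion of Lemma 4 holds. Since $W\le Z\le N$, we have $T\le2m^2$ and $R\le2m^{15}$.

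Call a vertex *safe* if it holds a non-fragile front position, differs from $z$, and belongs to no trap or ready block. There are at least $m^{23}/2$ safe vertices. Moving a safe vertex later never makes an unmixed block mixed. For such a block has type LL, and if the vertex is one of its first two, then the block begins with three leaves.

*Gains.* We take the five terms in turn.

1. In a ready block, swap the last hub with a safe vertex. The block becomes a trap and $\Delta Z\le-1$. The total gain from $T$ is $\Omega(Rm^{23})$.

2. At least $N/4$ blocks have no vertex in the front and are neither traps nor ready. They begin with a leaf. Swapping a hub of such a block with a safe vertex makes the block ready, with $\Delta Z\le1$. The total gain from $R$ is $\Omega(aNm^{23}m^{-13})=\Omega(am^{38})$.

3. Consider a mixed block which is not slow. If its second vertex is outside the first zone, send to the first zone another vertex of the same kind as its first vertex. Otherwise its third vertex is outside the third zone, and we send to the third zone whichever of the first two differs in kind from the third. In both cases $\Delta Z=-1$. The total gain from $Z$ is $\Omega((Z-W)m^7)$.

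4. In a slow block, send the third vertex to the second zone. The order within the block is unchanged, and $W$ decreases. The total gain from $W$ is $\Omega(Wm^5)$.

5. If $r\ge m+2$, let $p$ be the sum of the acceptance probabilities of the swaps moving $z$ later. Otherwise let $p=0$. For $r=m+2$, each of these swaps lowers $\ell$ by 1. For $r>m+2$ all are accepted, since $d^r$ falls by at least $(d-1)\sigma$ while $S_0$ rises by at most $\sigma+\rho$. At least half of them bring $r$ down to $r/2$ or less, and these lower $\ell$ by at least 1. The total gain from $\ell$ is at least $p\sqrt m/2$.

*Losses.* The total loss from $R$ is at most $m^{-13}Rqn=O(Rm^{22})$. For the other four terms we distinguish three kinds of swaps.

**Case I. Steep swaps.** Their total loss is
$$a\cdot O(Tqn+m^{-27}Nqn+n\sqrt m\log n)=O(am^{37}).$$

**Case II. Other swaps involving a mixed block.** These do not increase $Z$: either $z$ is not involved and the third rule applies, or the mixed block is the only block affected. Consequently $W$ can increase only if a mixed block which is not slow is involved. The loss from $W$ is thus $O(m^{-29}(Z-W)qn)=O((Z-W)m^6)$.

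At most $TZq^2$ of these swaps involve a trap, and at most $Zq$ involve $z$. So the loss from $T$ and $\ell$ is $O(Zm^4)$.

**Case III. The remaining swaps.** If $z$ is not involved, no block becomes mixed, and by Lemma 1(d) there is no loss. Suppose that $z$ is involved. An increase of $\ell$ would raise $d^r$ by at least $\sigma-\rho$, while $S_0$ falls by at most $3\rho$, so the swap would be steep.

Hence a loss occurs only if a block becomes mixed. Then $S_0$ rises by at least $\sigma-3\rho$, so $d^r$ must fall by more than $3\rho$. This requires that $r\ge m+2$ and that $z$ moves later. The total loss is $O(p)$.

Comparing the bounds, the total loss is $O(m^{-1/2})$ times the total gain. Initially $T$ is binomial with mean $6N/(q(q-1))=\Theta(m^{26})$, so $\Phi_0\ge m^2$ with probability $1-e^{-\Omega(m)}$. Apply Lemma 2 with $A=m^2$ and $u=m^2/2$, stopping if the conclusion of Lemma 4 fails. We get $T+R\ge\Phi>m^2/2$ throughout. □

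## 2.4 Returning to the True Cost

**Proof of Theorem 1:** Each clique $C$ of $G_1-z$ whose first vertex precedes $z$ gives a clique $C\cup\{z\}$ of $G_1$. The only other possible clique of $G_1$ consists of $z$ and the $r$ vertices after it. Thus $\hat S-S/d$ is the sum of $d^{|C|}$ over the cliques $C$ of $G_1-z$ lying entirely after $z$, plus $d^r$ if that last set is not maximal.

Consider an ordering in which some block begins with a hub and no block has more than $m/2$ vertices in the tail. If $r\ge2m$, the difference is at most $S_0\le nd^{m+2}$, while $\hat S\ge d^{2m}$. If $r<2m$, the difference has at most $n$ terms, each at most $d^{m/2}$, while $\hat S\ge d^{m+1}$. In both cases
$$|\ln(S/d)-\ln\hat S|\le2nd^{-m/2}.$$

As long as the conclusions of Lemmas 3 and 5 hold, this bound applies to the current ordering and to every candidate. The acceptance probabilities of the true and the simplified process then differ by at most $4\beta_ind^{-m/2}+e^{-d}$.

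Since $\beta_i\le2^{m+1}$ and $12\le d\le m$, these differences sum to $e^{-\Omega(d)}$ over $I$ iterations. Hence the two processes can be coupled so that, with probability $1-e^{-\Omega(d)}$, they agree and satisfy Lemma 5 throughout. Lemma 1(c) supplies the large clique. □

# Chapter 3. Arbitrary Windows

The preceding proof relies on long moves to replenish the traps, so narrow windows call for a different argument. In this chapter the windows $\omega_i$ and the temperatures $t_1\ge t_2\ge\cdots$ are fixed in advance.

## 3.1 Delaying the Search

Let $S_{\max}$ be the largest total state space of any ordering.

**Lemma 6** *Under either perturbation scheme, $\Pr(X_i=x)\le(S_{\max}/S(x))^{\beta_i}/n!$.*

**Proof:** The bound holds for $i=0$. Its right-hand side does not decrease with $\beta_i$. As a measure on orderings it is invariant under iteration $i$, because the proposals are symmetric. □

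Call a star *raised* if its centre precedes all its leaves. A raised star becomes a single clique. Since orderings with few raised stars are rare, many stars together hold up the search until the temperature is low. This is a counting argument of the kind used by Jerrum (1992). By itself it already disposes of constant temperatures, even for binary variables.

**Corollary 1** *Consider a forest of $m^3$ stars with $m$ leaves each and all state sizes 2. Under either scheme, with predetermined windows and non-increasing temperatures $t_i\ge1/m$, some star is raised at every time up to $2^m$ with probability $1-e^{-\Omega(m^2)}$.*

**Proof:** In a random ordering the stars are raised independently with probability $1/(m+1)$. So a fraction $e^{-\Omega(m^2)}$ of the orderings have at most two raised stars. To lose all raised stars the process must pass through an ordering with one or two of them. There $S_{\max}/S\le n$, so the factor in Lemma 6 is at most $n^{2m}$. Now sum over the iterations. □

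## 3.2 Hiding the Traps

To deal with lower temperatures we hide blocks beneath the stars. While a star is raised, the blocks contribute too little to the cost to be sorted out. When the last star falls, the temperature is too low to open a trap.

Fix an integer $c\ge1$ and let $m$ be odd. The graph $G_2$ is the disjoint union of $N=m^3$ blocks and $K=m^6$ stars with $(m+1)/2$ leaves each. For $m\ge5$ it has $n\le m^7$ vertices. Block vertices have state size $d=n^{2c+14}$, and star vertices have state size $d^2$.

Eliminating all leaves first gives cliques of at most four vertices and total state space at most $nd^4$, which is polynomial in $n$. A raised star has total state space $d\sigma$, and any other star at most $md^4+\rho\le2\rho$.

**Theorem 2** *Let $m$ be sufficiently large in terms of $c$. Apply annealing to $G_2$ from a random ordering, using the move-and-push scheme with any predetermined windows and any predetermined temperatures $t_1\ge t_2\ge\cdots\ge n^{-c}$. With probability at least $1-1/n$, every ordering visited in the first $I=2^m$ iterations has a clique of more than $m\ge n^{1/7}$ vertices.*

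Let $\mathcal O$ be the set of orderings with a raised star, and let $\tau$ be the first time at which $X_\tau\notin\mathcal O$. On $\mathcal O$ the influence of the blocks is only polynomially small, so it might accumulate over exponentially many iterations. The next lemma shows that it does not. We bound the total production of entropy, an idea familiar from Guo, Papanicolaou & Varadhan (1988), and combine this with canonical paths (Jerrum & Sinclair 1989).

**Lemma 7** *With probability $1-O(n^{-2})$, every $X_i$ with $i<\tau$ and $i\le I$ contains a trap.*

**Proof:** The proof has four parts.

*Short runs.* Let $S_*$ be the part of $S$ due to the stars. On $\mathcal O$ we have $S/S_*\le1+2N/d$. Since $\beta_i\le2n^c$,
$$1\le(S/S_*)^{\beta_i}\le e^\eta\le2,\qquad \eta=4n^{-c-13}.\tag{3.1}$$
Let $P_i$ be the transition matrix of iteration $i$, and let $P_i^*$ be the matrix obtained by using $S_*$ instead of $S$. For $x,y\in\mathcal O$,
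$$P_i(x,y)\le(1+2n\eta)P_i^*(x,y).$$
For $x\ne y$ this follows from (3.1). For $x=y$, both entries are at least $1/n$. They differ by at most $2\eta$, since both chains accept every candidate outside $\mathcal O$.

Put $B=n^{c+11}$. A path of at most $2B$ steps within $\mathcal O$ is then at most twice as probable under the $P_i$ as under the $P_i^*$.

Let $\Gamma$ be the group of all vertex permutations which map each block to itself and fix the star vertices. It acts on $\mathcal O$ by relabelling and commutes with every $P_i^*$. Start the $P^*$-chain at $\gamma x$, with $\gamma$ uniform in $\Gamma$. At any given time its blocks are ordered uniformly and independently. The probability of having no trap at that time is
$$(1-6/(q(q-1)))^N\le e^{-m}.$$

Given $X_{i-1}=x\in\mathcal O$, let $\varphi_i(x)$ be the probability that the true chain is without traps at one of the times $i-1,\dots,i-1+2B$, not having left $\mathcal O$ in between. We have shown that
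$$\frac1{|\Gamma|}\sum_\gamma\varphi_i(\gamma x)\le6Be^{-m}.\tag{3.2}$$

*Entropy.* From now on all sums over orderings run over $\mathcal O$. Define
$$\mu_i(x)=\Pr(X_i=x,\ \tau>i),\qquad \pi_\beta(x)=S(x)^{-\beta}/n!,$$
$$F(\beta,\mu)=\sum_x\pi_\beta(x)(1+f(x))\ln(1+f(x)),\quad\text{where } f=\mu/\pi_\beta.$$
Then $F\ge0$ and $F(0,\mu_0)\le2$. For $\mu$ of mass at most 1,
$$\frac{\partial F}{\partial\beta}=\sum_x\pi_\beta(x)\,(f(x)-\ln(1+f(x)))\ln S(x)\le\ln S_{\max}\le n.$$
Hence the decrements $\delta_i=F(\beta_i,\mu_{i-1})-F(\beta_i,\mu_i)$ satisfy
$$\sum_i\delta_i\le2+2n^{c+1}.\tag{3.3}$$

Fix $i$, and write $\pi=\pi_{\beta_i}$ and $h=\sqrt{1+\mu_{i-1}/\pi}$. Let $P$ be $P_i$ with all moves out of $\mathcal O$ rejected. It is reversible with respect to $\pi$, and $\mu_i\le\mu_{i-1}P$. As $F$ increases with $\mu$,
$$\delta_i\ge\sum_x\pi(x)\,[P(h^2\ln h^2)-(Ph^2)\ln(Ph^2)](x).$$

The bracket is at least the variance of $h$ under $P(x,\cdot)$. To see this, scale so that $\mathbb Eh^2=1$. Jensen's inequality then gives $\mathbb E(h^2\ln h^2)\ge-2\ln\mathbb Eh\ge1-(\mathbb Eh)^2$. The variance in turn is at least $P(x,x)\sum_yP(x,y)(h(x)-h(y))^2$.

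Write $x\sim y$ if $y$ arises from $x$ by swapping two consecutive vertices, at least one of which lies in a block. Such a swap preserves the order of the star vertices, so $P(x,y)\ge1/(2n^2)$ by (3.1). Therefore
$$\mathcal E:=\sum_x\sum_{y\sim x}\pi(x)(h(x)-h(y))^2\le2n^3\delta_i.\tag{3.4}$$

*Paths.* Let $\gamma\in\Gamma$ transpose two vertices. Join $x$ to $\gamma x$ by moving first one vertex and then the other, one position at a time. This takes at most $2n$ steps of the relation $\sim$.

A given step is used by at most $n^2$ starting orderings, since the start is determined by the original positions of the two vertices. By (3.1), $\pi$ varies by a factor of at most 2 along the path. The Cauchy–Schwarz inequality gives
$$\sum_x\pi(x)(h(x)-h(\gamma x))^2\le4n^3\mathcal E.$$

A general $\gamma\in\Gamma$ is a product of at most $n$ such transpositions, and every element of $\Gamma$ changes $\pi$ by a factor of at most 2. A second use of Cauchy–Schwarz, together with (3.4), gives
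$$\sum_x\pi(x)(h(x)-h(\gamma x))^2\le8n^5\mathcal E\le16n^8\delta_i.\tag{3.5}$$

*Summation.* We have $\mu_{i-1}\le\pi h^2$ and $\sum\pi h^2\le2$. Moreover
$$h(x)^2\le2h(\gamma x)^2+2(h(x)-h(\gamma x))^2.$$
Multiply by $\pi(x)\varphi_i(x)$, sum over $x$ and average over $\gamma$. In the first term use $\pi(x)\le2\pi(\gamma x)$, substitute $y=\gamma x$ and apply (3.2). In the second use $\varphi_i\le1$ and (3.5). The result is
$$\sum_x\mu_{i-1}(x)\varphi_i(x)\le48Be^{-m}+32n^8\delta_i.\tag{3.6}$$
For $i=1$ the left-hand side is at most $6Be^{-m}$ by (3.2), since $\mu_0$ is invariant under $\Gamma$.

Take the first $\lceil I/B\rceil$ consecutive groups of $B$ iterations, and in each select an iteration with least $\delta_i$. The runs of length $2B$ starting at these iterations and at iteration 1 cover all times up to $I$. By (3.3) and (3.6), the failure probability is at most
$$O((I+B)e^{-m})+32n^8(2+2n^{c+1})/B=O(n^{-2}).\qquad\square$$

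**Proof of Theorem 2:** In a random ordering the stars are raised independently with probability at least $1/m$. So a fraction $e^{-\Omega(m^5)}$ of the orderings have at most one raised star. In particular $\tau=0$ has probability $e^{-\Omega(m^5)}$.

A move changes the internal order of at most one component. Hence, if $\tau\ge1$, then $X_{\tau-1}$ has exactly one raised star. On $\mathcal O$ we have $S_{\max}/S\le n$, so Lemma 6 gives
$$\Pr(1\le\tau\le I,\ \beta_\tau\le5m^4)\le In^{5m^4}e^{-\Omega(m^5)}=e^{-\Omega(m^5)}.$$

Exclude these two events and the failure of Lemma 7. If $\tau>I$, there is a trap throughout. Otherwise $X_{\tau-1}$ contains a trap, and so does $X_\tau$, since iteration $\tau$ moves a star vertex. From then on $\beta_i>5m^4$.

While no star is raised,
$$S\le N(\sigma+\rho)+2K\rho\le2N\sigma.$$
A move which raises a star or opens a trap increases $S$ by at least $\sigma-3\rho\ge\sigma/2$, by Lemma 1. It is accepted with probability at most
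$$(1+1/(4m^3))^{-5m^4}\le e^{-m}.$$
So the trap survives until time $I$, except with probability $2^me^{-m}$. Lemma 1(c) completes the proof. □

# Chapter 4. Conclusion

Annealing from a random ordering can be exponentially worse than the simplest greedy rule. On $G_1$, repeatedly eliminating a vertex of least degree gives cliques of at most five vertices. Annealing with unrestricted interchanges retains a clique of more than $n^{1/34}$ vertices, even with reheating and feedback, unless the temperature is allowed to become exponentially small. For move-and-push, Theorem 2 shows that no predetermined window schedule provides a general remedy. Both theorems cover final temperatures of order $1/(n\log n)$, the order Kjærulff derives from the analysis of Lundy & Mees; in Theorem 2 take $c=2$.

The graph $G_2$ is disconnected, whereas Kjærulff assumes connected graphs. If the algorithm keeps one prescribed vertex in the last position, Theorem 2 carries over to a connected graph: a binary vertex adjacent to all others and held last merely doubles $S$. Without that convention we have proved connected examples only in Theorem 1.

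Two further cases remain open at temperatures below those of Corollary 1: interchanges within narrow windows, and graphs with binary variables only. Finally, our bounds are asymptotic and depend on the random start. They leave intact Kjærulff's recommendation to begin with a heuristic ordering, and they show that following it can save exponential time.
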